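# Universal Prediction of Random Fields on Hyperbolic Groups and Semisimple Lattices

Claude

*Autonomous unpublished manuscript*

A stationary finite-alphabet random field on a group is observed in order of distance from a base point. One predictor is shown to have time-averaged error tending to zero in mean for every such field, in two settings: 1) the group has a contracting element and purely exponential growth; 2) the group is a lattice in a connected semisimple Lie group with finite center and no compact factors, and distance is measured in the symmetric space. In the second setting we also prove the Shannon–McMillan theorem on balls for all ergodic fields. By contrast, no universal predictor exists along two perpendicular rays in $\mathbb Z^2$.

## 1. Introduction

Let $\omega=(\omega_\gamma)$ be a random field with values in a finite alphabet $A$, indexed by a countably infinite group $\Gamma$. It is *stationary* if its law $\mu$ is invariant under the shifts $(g\omega)_\gamma=\omega_{g^{-1}\gamma}$. For example, $\omega$ may be a random coloring of a periodic tiling of the hyperbolic plane. An observer uncovers the tiles in order of distance from the origin and, before each one, assigns probabilities to its possible colors. Can the observer learn to predict as well as someone who knows $\mu$?

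For stationary sequences, Ryabko [1] answered this question affirmatively, using a mixture of universal codes for Markov chains of all orders. The argument rests on the Shannon–McMillan–Breiman theorem, and hence on the fact that the ends of a long interval are negligible. In a nonamenable group, a fixed fraction of every finite set lies near its boundary. A large ball might then carry dependencies that cannot be seen in its smaller parts, and new dependencies might appear at infinitely many radii. Proposition 2 shows that this does happen for some simple observation sets.

The main result is that it cannot happen for balls in two large classes of nonamenable groups. These include nonelementary hyperbolic groups with any word metric, mapping class groups with the Teichmüller metric, and $SL_n(\mathbb Z)$ with the metric of its symmetric space. No mixing or Markov assumption is placed on the field.

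Informally, the proof has two stages. First we show that a single large set contains, at each of many scales, well separated approximate copies of a ball that fill a fixed fraction of it. Then we show that each new dependency in a ball would shorten the description of this large set by a fixed amount per site. This can occur only finitely often.

We now state the problem precisely. An *observation sequence* is a sequence $\gamma_0,\gamma_1,\dots$ of distinct elements of $\Gamma$, known to the observer. Put $x_t=\omega_{\gamma_t}$ and $O_T=\{\gamma_0,\dots,\gamma_{T-1}\}$. A *predictor* is a probability measure $\pi$ on infinite words in $A$. As in [1], its error is

$$r(\mu,\pi,t,\omega)=\log\frac{\mu(x_t\mid x_0\dots x_{t-1})}{\pi(x_t\mid x_0\dots x_{t-1})},$$

where $\log=\log_2$. We call $\pi$ *universal* if, for every stationary $\mu$,

$$\lim_{T\to\infty}\mathbf E_\mu\Big|\frac1T\sum_{t<T}r(\mu,\pi,t,\omega)\Big|=0. \tag{1}$$

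The mean $D_T(\mu,\pi)=\mathbf E_\mu\sum_{t<T}r(\mu,\pi,t,\omega)$ is the Kullback–Leibler divergence on the first $T$ letters, that is, the redundancy of the code defined by $\pi$. Since $\log y\le y$, the negative part of the sum has mean at most 1. Therefore

$$D_T(\mu,\pi)\le \mathbf E_\mu\Big|\sum_{t<T}r(\mu,\pi,t,\omega)\Big|\le D_T(\mu,\pi)+2, \tag{2}$$

and (1) is equivalent to $D_T=o(T)$.

Entropy theory along Følner sets in amenable groups is due to Kieffer [3] and Ornstein and Weiss [4]. Universal prediction of fields on Euclidean grids is studied in [5]. For regular trees, Berger and Ye [6] obtained an entropy rate and equipartition in probability for fields invariant under large groups of tree automorphisms. Pogorzelski and Zimmermann [7] proved almost sure equipartition on spheres in trees under a mixing condition. Nevo and Pogorzelski [8] proved a Shannon–McMillan–Breiman theorem for nonamenable groups along auxiliary random sets, such as pieces of horospheres. To our knowledge, for general stationary fields on surface groups or on $SL_3(\mathbb Z)$, neither universal prediction on balls nor the existence of entropy per site on balls was known.

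Several ideas are borrowed. Comparing balls with Følner sets of an amenable horospherical structure is the method used by Bowen and Nevo [9] for ergodic theorems. The passage from a Lie group to its lattice in the Appendix follows [10, 11]. Joining two group elements by a contracting segment is the extension technique of Yang [12].

Section 2 defines the predictor and gives a geometric condition sufficient for universality. Section 3 treats balls, and Section 4 gives examples. The longer proofs are in the Appendix.

## 2. Prediction under a Packing Condition

A *window* is a finite set $W\subset\Gamma$ containing the identity. The *$W$-context* at time $t$ consists of the set $J_t=\{w\in W:\gamma_tw\in O_t\}$ and the letters $(\omega_{\gamma_tw})_{w\in J_t}$. There are at most $(|A|+1)^{|W|}$ contexts.

Let $N_t$ be the number of earlier times with the same context as time $t$, and let $N_t(x)$ count those at which the letter $x$ was observed. Apply the Krichevsky–Trofimov rule [2] in each context:

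$$\rho_W(x\mid x_0\dots x_{t-1})=\frac{N_t(x)+1/2}{N_t+|A|/2}.$$

Fix windows $W_1\subset W_2\subset\cdots$ exhausting $\Gamma$, and put

$$\rho=\sum_{j\ge1}2^{-j}\rho_{W_j}. \tag{3}$$

For $\Gamma=\mathbb Z$, $\gamma_t=t$ and $W_j=[-j,j]$, this is the measure of [1], apart from the weights and the treatment of the first letters.

Let $F$ and $\Omega$ be finite subsets of $\Gamma$. An *$\varepsilon$-copy* of $F$ is a subset of a translate $gF$ having at least $(1-\varepsilon)|F|$ elements. Denote by $p_{\varepsilon,W}(F,\Omega)$ the largest number of $\varepsilon$-copies $E_i\subset\Omega$ of $F$ for which the sets $E_iW$ are pairwise disjoint.

**Definition.** A sequence of nonempty finite sets $F_n$ satisfies the *packing condition* if for every $\varepsilon\in(0,1)$ there are $c>0$ and random finite sets $\Omega_1,\Omega_2,\dots$, with $0<\mathbf E|\Omega_s|<\infty$, such that for every window $W$

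$$|F_n|\;\mathbf E\,p_{\varepsilon,W}(F_n,\Omega_s)\ge c\,\mathbf E|\Omega_s|\qquad\text{for } n\ge n_0(W),\ s\ge s_0(W,n). \tag{4}$$

The constant $c$ may be very small, but it must not depend on $W$ or $n$.

Fix a stationary $\mu$. Write $H(F)$ for the entropy of $\omega_F=(\omega_\gamma)_{\gamma\in F}$, and $H(E\mid F)$ for conditional entropy. Call a set $P$ *$W$-small* if $P^{-1}P\subset W$. Define

$$H_W(F)=\min\sum_lH(P_l),\qquad \Delta_W(F)=H_W(F)-H(F),$$

where the minimum is over partitions of $F$ into $W$-small sets. Thus $\Delta_W(F)$ is the cost of coding $F$ in small independent blocks. It is nonnegative, invariant under translation of $F$, and nonincreasing in $W$.

If $P_1,\dots,P_m$ are disjoint and $E\subset\bigcup P_l$, then $H(\bigcup P_l\mid E)\le\sum H(P_l\mid P_l\cap E)$. Equivalently,

$$\sum_lH(P_l)-H\Big(\bigcup_lP_l\Big)\ge\sum_lH(P_l\cap E)-H(E). \tag{5}$$

It follows that, for $E\subset gF$,

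$$\Delta_W(F)-(|F|-|E|)\log|A|\le\Delta_W(E)\le\Delta_W(F). \tag{6}$$

The right inequality is (5) applied to an optimal partition of $gF$. For the left one, complete an optimal partition of $E$ by singletons and use $H(E)\le H(F)$.

**Proposition 1.** *If $(F_n)$ satisfies the packing condition, then for every stationary $\mu$*

$$\inf_W\ \limsup_{n\to\infty}\frac{\Delta_W(F_n)}{|F_n|}=0. \tag{7}$$

**Proof.** For a nonempty finite set $F$, put $W'=W\cup(FW)^{-1}FW$. We first show that, for every finite $\Omega$,

$$H_{W'}(\Omega)\le H_W(\Omega)-p_{\varepsilon,W}(F,\Omega)\big(\Delta_W(F)-\varepsilon|F|\log|A|\big). \tag{8}$$

Take an optimal $W$-small partition of $\Omega$, and copies $E_i$ attaining $p_{\varepsilon,W}(F,\Omega)$. A block meeting $E_i$ is contained in $E_iW$, so it meets no other copy. For each $i$, merge all blocks that meet $E_i$. The new block lies in a translate of $FW$, so it is $W'$-small. By (5), the merger reduces the sum of block entropies by at least $\Delta_W(E_i)$. Together with (6), this gives (8).

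Suppose that the left side of (7) exceeds $2\eta>0$. Take $\varepsilon=\eta/\log|A|$, choose $c$ and $\Omega_s$ as in (4), and put

$$\kappa(W)=\limsup_{s\to\infty}\frac{\mathbf E H_W(\Omega_s)}{\mathbf E|\Omega_s|}\in[0,\log|A|].$$

For any $W$ there is $n\ge n_0(W)$ with $\Delta_W(F_n)\ge2\eta|F_n|$. Applying (8) with $F=F_n$ and then (4), we obtain a window $W'$ with $\kappa(W')\le\kappa(W)-c\eta$. Repeating this step makes $\kappa$ negative, a contradiction. Q.E.D.

**THEOREM 1.** *Let $(F_n)$ satisfy the packing condition. Suppose there is a constant $C$ such that, for every large $T$, the set $O_T$ lies in some $F_n$ with $|F_n|\le CT$. Then $\rho$ is universal.*

**Proof.** Let $q_W$ be the predictor that uses, at time $t$, the true conditional law of $\omega_{\gamma_t}$ given the letters on $\gamma_tW\cap O_t$. On contexts of probability zero it is defined arbitrarily. If $\gamma_t$ belongs to a $W$-small block, all earlier sites of that block lie in $\gamma_tW\cap O_t$. The chain rule in each block therefore gives

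$$0\le D_T(\mu,q_W)=\sum_{t<T}H(\gamma_t\mid\gamma_tW\cap O_t)-H(O_T)\le\Delta_W(O_T). \tag{9}$$

By stationarity, the prediction of $q_W$ depends only on the context. On any word of length $N$, the Krichevsky–Trofimov code is at most $O(\log(N+1))$ bits longer than the code of any fixed memoryless source [2]. Applying this in each context, we get

$$D_T(\mu,\rho)\le\Delta_{W_j}(O_T)+j+C_j\log(T+1).$$

By (6), $\Delta_{W_j}(O_T)/T\le C\Delta_{W_j}(F_n)/|F_n|$. Here $n\to\infty$ with $T$, because $|F_n|\ge T$. Let $T\to\infty$ and then $j\to\infty$, and use (7) and (2). Q.E.D.

**Remark 1.** Every right Følner sequence satisfies the packing condition with $\Omega_s=F_s$, by the greedy argument of [4]. Put $F=F_n$. Choose translates $g_iF\subset\Omega_s$ successively, as long as

$$E_i=g_iF\setminus\bigcup_{j<i}g_jFWW^{-1}$$

is an $\varepsilon$-copy. When the process stops, the set $Y=\bigcup g_jFWW^{-1}$ meets every translate $gF\subset\Omega_s$ in more than $\varepsilon|F|$ points. Summing over $g$ gives $|Y|\ge\varepsilon|\Omega_s|/2$ for large $s$. Since $|FWW^{-1}|\le2|F|$ for large $n$, (4) holds with $c=\varepsilon/4$. Thus Theorem 1 contains the one-step mean form of Ryabko's theorem.

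## 3. Prediction on Balls

Let $\Gamma$ act by isometries on a geodesic metric space $(X,d)$ with base point $o$. Put

$$|g|=d(o,go),\qquad B_R=\{\gamma\in\Gamma:|\gamma|\le R\}.$$

An element $f$ is *contracting* if $|f^j|$ grows linearly in $|j|$ and the orbit $Z=\{f^jo:j\in\mathbb Z\}$ has the following property for some $\theta>0$: every geodesic at distance at least $\theta$ from $Z$ has nearest-point projection to $Z$ of diameter at most $\theta$.

We consider two settings.

**I.** The group $\Gamma$ contains a contracting element and has *purely exponential growth*: for some $C,\delta>0$ and all $R\ge0$,

$$C^{-1}e^{\delta R}\le|B_R|\le Ce^{\delta R}. \tag{10}$$

**II.** The group $\Gamma$ is a lattice in a connected semisimple Lie group $G$ with finite center and no compact factors. Here $X=G/K$ is the symmetric space with a $G$-invariant Riemannian metric, and $K$ is the stabilizer of $o$. The rank is arbitrary, and $\Gamma$ need not be cocompact or irreducible.

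**THEOREM 2.** *In settings I and II the balls $B_n$ satisfy the packing condition. Consequently, if $\Gamma$ is observed in order of nondecreasing $|\gamma|$, then $\rho$ is universal. The same is true if one observes, in this order, only a fixed set $L\subset\Gamma$ with $\liminf|L\cap B_n|/|B_n|>0$.*

The proof is in the Appendix.

In setting II we can also identify the limiting uncertainty of the prediction. Write $\mathfrak g=\mathfrak k\oplus\mathfrak p$ for the Cartan decomposition. Let $\mathfrak a\subset\mathfrak p$ be maximal abelian, with positive Weyl chamber $\mathfrak a^+$. The sum of the positive roots, counted with multiplicity, has the form $\delta\langle u,\cdot\rangle$, where $\delta>0$ and $u$ is a unit vector in the open chamber. For $k\in K$ define

$$\beta_k(y)=\lim_{t\to\infty}\big[d(k\exp(tu)o,y)-t\big],\qquad \Pi_k=\{\gamma\in\Gamma:\beta_k(\gamma o)<0\}.$$

The set $\Pi_k$ consists of the sites inside a horoball whose boundary passes through $o$. It plays the role of the past. Let $\Gamma_o=\Gamma\cap K$, a finite group, and let $dk$ be the Haar probability measure on $K$. Put

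$$h(\mu)=\frac1{|\Gamma_o|}\int_KH(\Gamma_o\mid\Pi_k)\,dk. \tag{11}$$

**THEOREM 3.** *In setting II, for every stationary $\mu$,*

$$\lim_{R\to\infty}\frac{H(B_R)}{|B_R|}=h(\mu). \tag{12}$$

*If $\mu$ is ergodic, then*

$$-\frac1{|B_R|}\log\mu(\omega_{B_R})\longrightarrow h(\mu)\quad\text{in }L^1(\mu). \tag{13}$$

*The same limit holds for $-|B_R|^{-1}\log\rho(\omega_{B_R})$, where $\rho$ corresponds to any enumeration of $\Gamma$ by nondecreasing distance.*

The proof is in the Appendix. Thus $h(\mu)$ is the optimal compression rate on balls, and for an ergodic field it can be estimated from one realization.

Some geometric hypothesis is needed in Theorem 1, even for an abelian group.

**Proposition 2.** *Let $\Gamma=\mathbb Z^2$ and $A=\{0,1\}$, and observe the sites $(1,0),(0,1),(2,0),(0,2),\dots$. For every predictor $\pi$ there is a stationary ergodic $\mu$ such that*

$$\limsup_{T\to\infty}\frac{D_T(\mu,\pi)}T\ge\frac1{500}.$$

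The proof is in the Appendix. Each of the two rays, taken alone, carries a stationary sequence and can be predicted by [1].

## 4. Discussion and Examples

Yang [12] proved (10) for every group that is not virtually cyclic and acts properly and cocompactly, with a contracting element, on a proper geodesic space. Setting I therefore includes nonelementary hyperbolic and relatively hyperbolic groups with any word metric. It also includes nonelementary groups acting geometrically on a CAT(0) space with a rank one element.

The mapping class group of a closed surface of genus at least two, acting on Teichmüller space, belongs to setting I as well. Contraction is proved in [13], and (10) in [14].

For $\Gamma=SL_n(\mathbb Z)$ in setting II, the ball $B_R$ consists of the integer matrices of determinant one whose singular values satisfy $\sum_i(\ln\sigma_i)^2\le R^2$. For the tiling in the Introduction, with $\Gamma$ a surface group, (11) is the entropy of one tile given the tiles centered in a random horodisk passing through its center.

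The number $h(\mu)$ is a coding rate and is not an isomorphism invariant. Recoding independent fair bits by the blocks $\omega_{\gamma W}$ multiplies $H(B_R)$ by $|B_RW|/|B_R|$. By nonamenability, this ratio stays bounded away from 1 for a suitable $W$.

Proposition 1 and the existence of the limit (12) use only that $H$ is invariant, monotone and submodular, with $H(\varnothing)=0$. Hence in setting II every set function with these properties has a limit per site on balls. An example is the dimension of the restriction to $B_R$ of a shift-invariant linear space of functions on $\Gamma$, over any field.

Our results concern convergence in mean. The almost sure assertion of [1] is not claimed for these groups. The packing condition is proved to be sufficient only, and we do not know whether word-metric balls admit a universal predictor in every finitely generated group.

## APPENDIX

**Proof of Theorem 2 in setting I.** Let $z,z'$ be nearest points of $Z$ to $y,y'$. Then

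$$d(z,z')>\theta\ \Longrightarrow\ \text{every geodesic from $y$ to $y'$ passes within $2\theta$ of $z$}. \tag{A.1}$$

Indeed, the geodesic must enter the $\theta$-neighborhood of $Z$. Its first point in the closed neighborhood is either $y$ itself or projects within $\theta$ of $z$.

Fix $\varepsilon\in(0,1)$ and let $M\ge\theta$. Call $h\in\Gamma$ *good* if all nearest points of $Z$ to $ho$ lie within $M$ of $o$. If $h$ is not good, some nearest point $f^jo$ has $|f^j|>M$. Then (A.1), applied to $ho$ and $o$, gives $|f^{-j}h|\le|h|-|f^j|+4\theta$. By (10), the number of elements of $B_R$ that are not good is at most

$$\sum_{j:\,|f^j|>M}Ce^{\delta(R-|f^j|+4\theta)}.$$

Choose $M$ so large that this is at most $\varepsilon e^{\delta R}/(4C)$. Choose $\ell$ with $Ce^{-\delta\ell}\le1/(2C)$. Then every shell $B_R\setminus B_{R-\ell}$ contains at least $e^{\delta R}/(4C)$ elements whose inverses are good. Finally, fix a power $f_0$ of $f$ with $|f_0|>2M+2\theta$. These choices depend only on $\varepsilon$.

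Given a window $W$, let $E$ consist of the good $h\in B_n$ with

$$|h|>M+\theta+\max_{w\in W}|w|.$$

For large $n$ we have $|E|\ge(1-\varepsilon)|B_n|$. If $h\in E$ and $w\in W$, a geodesic from $ho$ to $hwo$ stays farther than $\theta$ from $Z$. So $hwo$ projects within $M+\theta$ of $o$, and $f_0hwo$ projects within $M+\theta$ of $f_0o$.

Suppose $g^{-1}$ is good. The projections of $g^{-1}o$ and $f_0hwo$ are then more than $\theta$ apart. Apply (A.1) and translate by $g$. With $M'=M+2\theta$, we find that

$$\text{every geodesic from $o$ to $gf_0hwo$ passes within $M'$ of $go$.} \tag{A.2}$$

Take $\Omega_s=B_s$ and $R=s-n-|f_0|$, with $s$ large. Consider the elements $g\in B_R\setminus B_{R-\ell}$ with good inverses. Each set $gf_0E$ is an $\varepsilon$-copy of $B_n$ inside $B_s$.

If $gf_0EW$ meets $g'f_0EW$, then by (A.2) one geodesic from $o$ passes within $M'$ of both $go$ and $g'o$. Since $|g|$ and $|g'|$ differ by at most $\ell$, we get $|g^{-1}g'|\le\ell+4M'$. A greedy selection therefore yields

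$$p_{\varepsilon,W}(B_n,B_s)\ge\frac{e^{\delta(s-n-|f_0|)}}{4C\,|B_{\ell+4M'}|}.$$

By (10), this is (4) with $c$ independent of $W$ and $n$.

For the remaining assertions, given $T$, take the least $n$ with $|L\cap B_n|\ge T$, where $L=\Gamma$ is allowed. Then $O_T\subset B_n$. Since $|B_n|/|B_{n-1}|$ is bounded and $L$ has positive lower density, $|B_n|=O(T)$. Theorem 1 applies. Q.E.D.

**Preliminaries for setting II.** Normalize the Haar measure of $G$ so that $\Gamma\backslash G$ has volume 1. Put $G_R=\{g\in G:|g|\le R\}$ and $V(R)=\operatorname{vol}G_R$. Let $\mathfrak b=u^\perp\subset\mathfrak a$ and $m=\dim\mathfrak b$.

In Cartan coordinates $g=k\exp(a)k'$, with $a\in\overline{\mathfrak a^+}$, we have $|g|=\|a\|$. Haar measure is proportional to

$$e^{\delta\langle u,a\rangle}\prod_{\alpha>0}\big(1-e^{-2\alpha(a)}\big)^{m_\alpha}\,dk\,da\,dk',$$

where $m_\alpha$ are the root multiplicities [15].

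Write $a=(R-\sigma)u+b$ with $b\in\mathfrak b$. The condition $\|a\|\le R$ becomes $\|b\|^2\le2R\sigma-\sigma^2$. Since $u$ lies in the open chamber, dominated convergence in the variables $\sigma$ and $b/\sqrt R$ gives

$$V(R)\sim c_0R^{m/2}e^{\delta R},\qquad c_0>0. \tag{A.3}$$

It also shows that, for $g$ uniform in $G_R$,

$$\sigma\ \text{ and }\ \|b\|/\sqrt R\ \text{ are bounded in probability as }R\to\infty. \tag{A.4}$$

We need a mean ergodic theorem that records which neighbors of a site are closer to $o$.

**Lemma.** *Let $J\subset I\subset\Gamma\setminus\Gamma_o$ be finite sets, and let $p_J$ be the measure of $\{k:\Pi_k\cap I=J\}$. Suppose that $Y_R\subset B_R$ contains all $\gamma\in B_R$ satisfying*

$$|\gamma w|<|\gamma|\quad(w\in J),\qquad|\gamma w|>|\gamma|\quad(w\in I\setminus J), \tag{A.5}$$

*and that every element of $Y_R$ satisfies the corresponding nonstrict inequalities. Then, for ergodic $\mu$ and $\varphi\in L^1(\mu)$,*

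$$\frac1{V(R)}\sum_{\gamma\in Y_R}\varphi(\gamma^{-1}\omega)\longrightarrow p_J\,\mathbf E_\mu\varphi\quad\text{in }L^1(\mu).$$

Taking $I=\varnothing$ and $\varphi=1$ recovers the known asymptotic $|B_R|\sim V(R)$.

**Proof.** *Volumes.* If $g$ is uniform in $G_R$, so is $g^{-1}=k\exp(a)k'$. We have

$$|gw|-|g|=d(g^{-1}o,wo)-d(g^{-1}o,o).$$

By (A.4), $\|a\|\to\infty$ and $a/\|a\|\to u$ in probability. In $X$, normalized distance functions converge to the Busemann function of the limiting direction. Hence the vector $(|gw|-|g|)_{w\in I}$ converges in law to $(\beta_k(wo))_{w\in I}$.

Each coordinate of the limit is almost surely nonzero. To see this, write $wo=\exp(\xi)o$ with $0\ne\xi\in\mathfrak p$, and choose $k$ with $-\mathrm{Ad}(k^{-1})\xi\in\overline{\mathfrak a^+}$. Convexity of $\beta_k$ gives $\beta_k(wo)\ge-\langle\mathrm{Ad}(k)u,\xi\rangle>0$. The function $k\mapsto\beta_k(wo)$ is linear in an Iwasawa coordinate, so it is real analytic on the connected group $K$. Its zero set is therefore null.

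Fix $\eta\in(0,1/2)$. Let $Y_R^+$ be the set of $g\in G_{R+2\eta}$ satisfying the nonstrict form of (A.5) relaxed by $4\eta$. Let $Y_R^-$ be the set of $g\in G_{R-2\eta}$ satisfying (A.5) with a margin of $4\eta$. The preceding paragraphs and (A.3) give

$$\lim_{\eta\to0}\limsup_{R\to\infty}\Big|\frac{\operatorname{vol}Y_R^\pm}{V(R)}-p_J\Big|=0. \tag{A.6}$$

*Averages over $G$.* The group $G$ acts ergodically on the probability space $\Gamma\backslash(G\times A^\Gamma)$ by right multiplication in the first coordinate. We claim that, for every integrable function $\psi$ on this space,

$$\frac1{V(R)}\int_{Y_R^\pm}\Big(\psi(zg)-\int\psi\Big)\,dg\longrightarrow0\quad\text{in }L^1(dz). \tag{A.7}$$

By approximation, we may assume that $\psi$ is square integrable with mean zero. The squared $L^2$ norm is then at most a constant times the mean absolute value of a matrix coefficient at $g^{-1}g'$, where $g,g'$ are independent and uniform in $G_{R+1}$.

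In each irreducible factor of $X$, the points $go$ and $g'o$ tend to infinity in independent directions whose limiting law has no atoms. By nonpositive curvature, their distance in each factor tends to infinity in probability. The Howe–Moore theorem [16] implies that a matrix coefficient of a unitary representation without invariant vectors tends to zero when the argument tends to infinity in every simple factor. This proves (A.7).

*Passage to $\Gamma$.* Choose a compact symmetric neighborhood $U$ of the identity with $U^2\cap\Gamma=\{1\}$, whose elements move $o$ and each $wo$, $w\in I$, by at most $\eta$. Then

$$UY_RU\subset Y_R^+,\qquad\Gamma\cap UY_R^-U\subset Y_R.$$

We may assume $\varphi\ge0$. The function

$$\psi(g,\omega)=\frac1{\operatorname{vol}U}\sum_{\gamma\in\Gamma}1_U(\gamma^{-1}g)\,\varphi(\gamma^{-1}\omega)$$

descends to the quotient and has integral $\mathbf E_\mu\varphi$. For every $v\in U$, the two inclusions give

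$$\int_{Y_R^-}\psi(vg,\omega)\,dg\le\sum_{\gamma\in Y_R}\varphi(\gamma^{-1}\omega)\le\int_{Y_R^+}\psi(vg,\omega)\,dg.$$

The set $U\times A^\Gamma$ embeds in the quotient with its product measure. Apply (A.7) on this set, and then let $\eta\to0$ using (A.6). Q.E.D.

**Proof of Theorem 2 in setting II.** *Step 1: boxes in a solvable subgroup.* Let $N$ be the unipotent subgroup corresponding to the negative roots, and put $S=N\exp\mathfrak b$. This is a closed subgroup of $G$. Conjugation by $\exp\mathfrak b$ preserves the Haar measure of $N$, so $dn\,db$ is a two-sided Haar measure on $S$.

Let $N_\tau$ be the closed ball of radius $\tau$ about the identity for a left-invariant Riemannian metric on $N$. Put $a_R=\exp(Ru)$ and

$$\Phi_R(\tau)=a_R^{-1}N_\tau a_R\,\exp\{b\in\mathfrak b:\|b\|\le\tau\sqrt R\}\subset S.$$

The measure of this box is $c(\tau)R^{m/2}e^{\delta R}$, which is comparable to $V(R)$.

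For every compact $D\subset S$ and fixed $\tau$,

$$\Phi_R(\tau)D\subset\Phi_R(\tau+1)\quad\text{for all large }R. \tag{A.8}$$

Indeed,

$$(a_R^{-1}na_R\exp b)(n'\exp b')=a_R^{-1}\,nn''\,a_R\exp(b+b'),$$

where $n''=\exp(Ru+b)\,n'\exp(-Ru-b)$. Since $\alpha(Ru+b)\to\infty$ for every positive root, $n''$ tends uniformly to the identity.

Next, there is a set $\Lambda_R\subset S$ such that

$$\text{the sets }\lambda\Phi_R(\tau+1),\ \lambda\in\Lambda_R,\text{ are disjoint, and the sets }\lambda\Phi_R(2\tau+2)\text{ cover }S. \tag{A.9}$$

To construct it, take a maximal family $n_i\in N$ with mutual distances greater than $2\tau+2$. Take also a maximal family $b_j\in\mathfrak b$ with mutual distances greater than $(2\tau+2)\sqrt R$. Let $\Lambda_R$ consist of the elements $\exp(b_j)a_R^{-1}n_ia_R$. Both assertions follow by first projecting to $\mathfrak b$ and then, for fixed $j$, comparing the coordinates in $N$.

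*Step 2: most of a ball lies near a box.* Let $P$ be the minimal parabolic subgroup corresponding to the positive roots. Multiplication maps $N\times P$ diffeomorphically onto an open set containing almost every element of $K$ [15]. So, outside a set of arbitrarily small measure, $k=np$ with $n$ and $p$ in fixed compact sets. Then

$$k\exp(a)k'=n\exp(a)\,\big[\exp(-a)\,p\exp(a)\,k'\big],$$

and the bracket stays in a compact set for $a\in\overline{\mathfrak a^+}$. By (A.4), for every $\varepsilon'>0$ there are $\tau$ and a compact set $Q_0\subset G$ such that, for large $R$,

$$\operatorname{vol}\big(G_{R+2}\setminus a_R\Phi_R(\tau)Q_0\big)\le\varepsilon'V(R). \tag{A.10}$$

Fix a compact symmetric neighborhood $U\subset G_1$ of the identity with $U^2\cap\Gamma=\{1\}$, and put $Q=Q_0U$. For $v\in U$ define

$$E_v=\{\gamma\in B_R:\ v\gamma\in a_R\Phi_R(\tau)Q\}.$$

The sets $v\gamma U$ with $\gamma\in B_R\setminus E_v$ are disjoint and lie in the set measured in (A.10). Recall that $|B_R|\sim V(R)$. Given $\varepsilon$, we can therefore fix $\varepsilon'$, and with it $\tau$ and $Q$, so that

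$$|E_v|\ge(1-\varepsilon)|B_R|\quad\text{for all }v\in U\text{ and all large }R. \tag{A.11}$$

*Step 3: the packing.* Choose a random $g\in G$ such that $\Gamma g$ is uniform in $\Gamma\backslash G$, and put

$$\Omega_s=\Gamma\cap g\,\Phi_s(2)Q.$$

Then $\mathbf E|\Omega_s|=\operatorname{vol}(\Phi_s(2)Q)>0$. By (A.8), a maximal uniformly separated subset of $\Phi_s(2)$ has $O(V(s))$ points. So $\Phi_s(2)$ is covered by $O(V(s))$ left translates of a fixed compact set, and

$$\mathbf E|\Omega_s|\le C_1V(s), \tag{A.12}$$

where $C_1$ depends only on $Q$.

Fix a window $W$ and a large $R$. Consider those $\lambda\in\Lambda_R$ for which $\lambda\Phi_R(2\tau+2)$ meets $\Phi_s(1)$. By (A.9), there are at least $c_1V(s)/V(R)$ of them, where $c_1>0$ depends only on $\tau$. For large $s$, each of them satisfies $\lambda\Phi_R(\tau)\subset\Phi_s(2)$. This follows from (A.8) with $D=\Phi_R(2\tau+2)^{-1}\Phi_R(\tau)$.

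Call such a $\lambda$ *active* if $\gamma_\lambda=g\lambda a_R^{-1}v$ belongs to $\Gamma$ for some $v\in U$. By invariance of the measure on $\Gamma\backslash G$, this has probability $\operatorname{vol}U$. For an active $\lambda$,

$$\gamma_\lambda E_v\subset\Gamma\cap g\lambda\Phi_R(\tau)Q\subset\Omega_s,$$

and by (A.11) the set $\gamma_\lambda E_v$ is an $\varepsilon$-copy of $B_R$.

Suppose that $\gamma_\lambda E_vW$ meets $\gamma_{\lambda'}E_{v'}W$. Then $\lambda\Phi_R(\tau)$ meets $\lambda'\Phi_R(\tau)D$, where $D=S\cap QWW^{-1}Q^{-1}$ is compact. If $R$ is large in terms of $W$, (A.8) and (A.9) force $\lambda=\lambda'$. Consequently,

$$\mathbf E\,p_{\varepsilon,W}(B_R,\Omega_s)\ge c_1\operatorname{vol}(U)\,\frac{V(s)}{V(R)}.$$

Together with (A.12) and $|B_R|\sim V(R)$, this proves (4) with $c$ depending only on $\varepsilon$. The ratios $|B_n|/|B_{n-1}|$ are bounded by (A.3), so the assertions about $\rho$ follow as in setting I. Q.E.D.

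**Proof of Theorem 3.** Enumerate $\Gamma$ by nondecreasing distance, listing each coset $\gamma\Gamma_o$ consecutively. Take a window with $\Gamma_oW=W$, and put $I=W\setminus\Gamma_o$. Define

$$J(\gamma)=\{w\in I:\gamma w\text{ precedes }\gamma\},\qquad\varphi_J(\omega)=-\log\mu(\omega_{\Gamma_o}\mid\omega_J).$$

The set $\gamma J(\gamma)$ depends only on the coset $\gamma\Gamma_o$. The chain rule within each coset shows that the predictor $q_W$ from Theorem 1 satisfies, almost surely,

$$-\log q_W(\omega_{B_R})=\frac1{|\Gamma_o|}\sum_{\gamma\in B_R}\varphi_{J(\gamma)}(\gamma^{-1}\omega). \tag{A.13}$$

For each $J\subset I$, the sets $Y_R=\{\gamma\in B_R:J(\gamma)=J\}$ satisfy the hypotheses of the Lemma. Taking $\varphi=1$ gives $|Y_R|/|B_R|\to p_J$. Hence the mean of (A.13), divided by $|B_R|$, tends to

$$h_W=\frac1{|\Gamma_o|}\int_KH(\Gamma_o\mid\Pi_k\cap W)\,dk.$$

If $\mu$ is ergodic, the Lemma with $\varphi=\varphi_J$ shows that (A.13), divided by $|B_R|$, tends to $h_W$ in $L^1$.

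By (9) and (2),

$$\mathbf E_\mu\big|\log\mu(\omega_{B_R})-\log q_W(\omega_{B_R})\big|\le\Delta_W(B_R)+2.$$

Now let $W$ increase to $\Gamma$. By Theorem 2, Proposition 1 and (6), the quantity $\limsup_R\Delta_W(B_R)/|B_R|$ tends to zero. By martingale convergence and dominated convergence, $h_W\to h(\mu)$. This proves (12) and (13). The assertion about $\rho$ follows from (13) and (1). Q.E.D.

**Proof of Proposition 2.** We construct distributions $\nu_j$ on binary $n_j\times n_j$ arrays such that each row and each column takes any prescribed value with probability at most $2^{-\alpha_jn_j}$. Start with $n_0=1$, $\alpha_0=1$ and a fair bit. We shall have $\alpha_{j+1}=\alpha_j-2/n_{j+1}$, with $n_j$ growing so fast that all $\alpha_j\ge0.9$.

Given $\nu_j$, let $n=n_{j+1}$ be a large multiple of $10n_j$, and put $T=1.8n$. Fill the square $\{0,\dots,n-1\}^2$ with independent blocks of law $\nu_j$. Each row and column then takes any prescribed value with probability at most $2^{-\alpha_jn}$.

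Call the points $z\in\{0,\dots,0.1n-1\}^2$ *admissible*. For such $z$, the set $z+O_T$ lies in the square. It contains a complete row or column from each of at least $2(0.9n/n_j-1)$ distinct blocks. Therefore any given word appears on it with probability at most $2^{-1.62n+1.8n_j}$.

Fewer than $2^{1.5n}$ words of length $T$ have $\pi$-probability greater than $2^{-1.5n}$. The probability that one of them appears at an admissible position is at most $n^22^{-0.12n+1.8n_j}$, which is less than $1/2$ for large $n$. Condition on the event that none appears. This at most doubles the row and column probabilities.

Draw $2^{1.1n}$ independent arrays from the conditioned law. The number of them having a prescribed value in a prescribed row or column is binomial, with mean at most $M=2^{1+1.1n-\alpha_jn}$. Here $M\ge2^{0.1n}$. By Chernoff's bound, this number exceeds $2M$ with probability at most $e^{-M/3}$.

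There are only $2n2^n$ such counts, so for large $n$ some sample has all of them at most $2M$. Let $\nu_{j+1}$ be its empirical distribution. Its row and column probabilities are at most $4\cdot2^{-\alpha_jn}=2^{-\alpha_{j+1}n}$, as required.

Let $\mathcal Z_{j+1}$ be the set of words appearing at admissible positions in the sampled arrays. By construction,

$$\pi(\mathcal Z_{j+1})\le n^22^{1.1n}2^{-1.5n}=n^22^{-0.4n}.$$

Let $\Sigma_j$ be the set of configurations that can be cut, along some translate of the grid $n_j\mathbb Z^2$, into arrays from the support of $\nu_j$. These sets are nonempty, compact, shift-invariant and decreasing. Their intersection therefore carries a stationary ergodic measure $\mu$.

In every configuration of $\Sigma_{j+1}$, the points $z$ for which the word on $z+O_T$ belongs to $\mathcal Z_{j+1}$ make up at least $1/100$ of any $n\times n$ square. By stationarity, $\mu(\mathcal Z_{j+1})\ge1/100$. The data processing inequality gives

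$$D_T(\mu,\pi)\ge\mu(\mathcal Z_{j+1})\log\frac1{\pi(\mathcal Z_{j+1})}-1\ge0.004n-O(\log n).$$

Since $T=1.8n$ and $0.004/1.8>1/500$, the proposition follows. Q.E.D.

## LITERATURE CITED

1. B. Ya. Ryabko, "Prediction of random sequences and universal coding," *Probl. Peredachi Inf.*, 24, No. 2, 3–14 (1988).
2. R. E. Krichevsky and V. K. Trofimov, "The performance of universal encoding," *IEEE Trans. Inf. Theory*, 27, 199–207 (1981).
3. J. C. Kieffer, "A generalized Shannon–McMillan theorem for the action of an amenable group on a probability space," *Ann. Probab.*, 3, 1031–1037 (1975).
4. D. S. Ornstein and B. Weiss, "Entropy and isomorphism theorems for actions of amenable groups," *J. Anal. Math.*, 48, 1–141 (1987).
5. A. Cohen, N. Merhav, and T. Weissman, "Scanning and sequential decision making for multi-dimensional data. Part I: The noiseless case," *IEEE Trans. Inf. Theory*, 53 (2007); arXiv:cs/0609049.
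6. T. Berger and Z. Ye, "Entropic aspects of random fields on trees," *IEEE Trans. Inf. Theory*, 36, 1006–1018 (1990).
7. F. Pogorzelski and E. Zimmermann, "Mixing and equipartition for automorphism invariant processes on regular trees," preprint.
8. A. Nevo and F. Pogorzelski, "The Shannon–McMillan–Breiman theorem beyond amenable groups," arXiv:1701.03965.
9. L. Bowen and A. Nevo, "Amenable equivalence relations and the construction of ergodic averages for group actions," *J. Anal. Math.*, 126 (2015).
10. A. Eskin and C. McMullen, "Mixing, counting, and equidistribution in Lie groups," *Duke Math. J.*, 71, 181–209 (1993).
11. A. Gorodnik and A. Nevo, *The Ergodic Theory of Lattice Subgroups*, Princeton Univ. Press (2010).
12. W. Yang, "Statistically convex-cocompact actions of groups with contracting elements," *Int. Math. Res. Not.*, No. 23, 7259–7323 (2019).
13. Y. Minsky, "Quasi-projections in Teichmüller space," *J. Reine Angew. Math.*, 473, 121–136 (1996).
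14. J. Athreya, A. Bufetov, A. Eskin, and M. Mirzakhani, "Lattice point asymptotics and volume growth on Teichmüller space," *Duke Math. J.*, 161, 1055–1111 (2012).
15. S. Helgason, *Groups and Geometric Analysis*, Academic Press (1984).
16. R. Howe and C. C. Moore, "Asymptotic properties of unitary representations," *J. Funct. Anal.*, 32, 72–96 (1979).
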